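# The Limits of Moshpit All-Reduce: Lower Bounds for Oblivious Group Averaging on Unreliable Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging in small groups lets all-reduce run on unreliable devices. With $N$ peers and groups of size $M$, random groups divide the squared error by about $M$ per round. Structured schedules such as Moshpit All-Reduce can reach the exact average in $d=\log_M N$ rounds if nothing fails. We study how much of this advantage survives when each peer misses each round independently with probability $p$.

We prove that every schedule of groups chosen independently of the failures and the data has expected relative squared error at least $(c_d\rho_\star)^T$ after any number $T$ of rounds, where

$$\rho_\star=\Big(p+\frac{1-p^M}{M}\Big)\min\{1,pM\}^{1/d}.$$

Here $c_d$ is bounded below by a positive absolute constant and tends to $1$ as $d\to\infty$. When $N$ is a power of $M$, Moshpit All-Reduce with random chunk indices, assigned to failed peers as well, has asymptotic rate at most $(2d)^{1/d}\rho_\star$. It is therefore optimal in this class up to a factor that is always bounded and tends to $1$ with $d$. For fixed $M$ and $p$, no schedule in the class beats the rate of random groups by a constant factor as $N\to\infty$.

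## 1 Introduction

Data-parallel training repeatedly averages vectors stored on many workers. A global all-reduce does this efficiently, but a single failure can stall it. Ryabinin et al. [1] address this problem with Moshpit All-Reduce, in which peers average within small groups that change from round to round.

Their analysis gives two very different speeds. On a full grid of $N=M^d$ reliable peers, the error is zero after $d$ rounds. With random groups, it shrinks only by a factor of about $M$ per round. Their simulations with failing peers show an advantage for the grid that narrows as failures become more frequent.

This raises the question of whether a better choice of groups could keep the advantage. There is reason to hope so: sorting networks, which are also fixed sequences of local operations, tolerate $k$ skipped comparisons with only $O(k)$ additional depth [11]. Existing lower bounds for averaging do not exclude a similar construction. They either concern a fixed stationary protocol or become void after about $\log_M N$ rounds, when exact averaging becomes possible.

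In this work, we prove a lower bound for every time horizon and every **oblivious** schedule, that is, one that does not react to failures or data. Throughout, a failed peer keeps its value for that round, and the other members of its group take their uniform average. Our contributions are the following:

- We bound the mean-square error of every oblivious schedule from below, for all $N$, $M$, $T$ and all independent failure probabilities $p$. The proof uses a family of entropy-like potentials, one for each scale of accuracy.
- We show that Moshpit All-Reduce with random indices on a full grid matches this rate up to an absolute constant factor. The factor is $1+o(1)$ as $d\to\infty$, uniformly in $M$ and $p$.
- We determine when structure helps for fixed $M$. If $p\ge N^{-o(1)}$, random groups are asymptotically optimal. If $p=N^{-a}$ and $N$ runs over powers of $M$, the optimal rate tends to $M^{-1-a}$.
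- As a limiting case, we show that a fixed schedule that stays exact under any $k$ failures needs $(k+1)\log_M N$ rounds.

## 2 Related Work

### 2.1 Finite-time averaging

Shi et al. [2] show that pairwise averaging can be exact only if $N$ is a power of two, and that the fastest schedule then uses $N\log_2N$ node updates. Liu et al. [3] extend this theory to cliques. Exponential graphs [4] and Base-$(k+1)$ graphs [5] bring finite-time consensus to decentralized learning. These results assume that every scheduled exchange succeeds.

### 2.2 Averaging with random failures

Boyd et al. [6] characterize the speed of gossip with i.i.d. rounds. Fagnani and Zampieri [7] and Patterson et al. [8] study given protocols under random link failures through the recursion for the second moment of the error. We use the same recursion, but allow an arbitrary sequence of groups, so there is no single operator whose spectrum determines the rate.

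### 2.3 Entropy bounds and fault-tolerant networks

The closest technique is the entropy argument of Movassagh, Szegedy and Wang [9], adapted to blocks by Caputo, Quattropani and Sau [10]. Each step creates a limited amount of entropy, so mixing takes at least logarithmically many rounds. We borrow this principle and use it with a second-order Rényi entropy. The new step is to apply it at all scales of accuracy at once, and to show that failures confine the effect of each group to a limited range of scales.

For sorting networks, Piotrów [11] achieves depth $O(\log N+k)$ under $k$ passive faults. Corollary 3.4 rules out the analogous result for group averaging.

## 3 Limits of Group Averaging

This section has three parts:

- Section 3.1 defines the model;
- Section 3.2 states the lower bound and the matching upper bound;
- Section 3.3 derives their consequences.

### 3.1 Oblivious schedules

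Fix integers $N\ge M\ge2$ and $p\in(0,1)$. Let $d=\log N/\log M$, which need not be an integer. Logarithms without a base are natural.

A *schedule* is a sequence $\mathcal G_1,\mathcal G_2,\dots$ of partitions of the $N$ peers into groups of size at most $M$.

**Assumption 3.1 (Independent failures).** Each peer fails in each round with probability $p$, independently across peers and rounds. A failed peer keeps its value. In each group, the remaining peers replace their values by their average.

**Assumption 3.2 (Obliviousness).** The schedule is deterministic, or random and independent of the failures and the inputs. It may depend on $N$, $M$, $p$ and the horizon $T$.

Let $W_t$ be the matrix of round $t$ and let $J=\frac1N\mathbf 1\mathbf 1^\top$. We measure the error by

$$\mathcal E_T=\frac{\mathbb E\|W_T\cdots W_1-J\|_F^2}{N-1}.$$

For i.i.d. inputs of finite positive variance, such as the Gaussian inputs in [1], this is the final expected distortion divided by the initial one. We write $\rho_{\rm opt}$ for the infimum of $\limsup_T\mathcal E_T^{1/T}$ over oblivious schedules. Finally, set

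$$\omega=p+\frac{1-p^M}{M},\qquad \rho_\star=\omega\min\{1,pM\}^{1/d},\qquad \delta=\sqrt{\frac{\log(2d)}{d}}\le1 .$$

### 3.2 Convergence analysis

#### 3.2.1 A lower bound for every schedule

**Theorem 3.1 (Lower bound).** *Under Assumptions 3.1 and 3.2, for every $T\ge1$,*

$$\mathcal E_T^{1/T}\ \ge\ \max\left\{p,\ \ \omega\left(\frac{pM(1-p)^{34M}}{e^{43}d^2}\right)^{1/d}\right\}\ \ge\ e^{-90\delta}\rho_\star. \tag{1}$$

*Proof (sketch; the full proof is in Appendix A).* Let $X$ be the second moment of the current error. For each scale $s\in\mathbb R$, consider the least mixed positive semidefinite doubly stochastic matrix $K$ with $K-J\preceq e^sX$. Its potential lies between $0$ and $\log N$ per peer. Reaching error $\varepsilon$ requires a loss of $\log N\cdot\log(1/\varepsilon)$ per peer, integrated over $s$.

At a single scale, a round costs at most $\log(1/\omega)$ per peer. Moreover, each group affects only a window of scales. At coarser scales, its members already agree. At finer scales, the noise created by failures allows $K$ to skip the averaging and remain feasible. For $pM\le1$, the window has effective length about $\log\frac{N}{pM}$, which leads to (1). ∎

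#### 3.2.2 Moshpit All-Reduce attains the bound

Let $d$ be an integer and place the peers on the grid $\{1,\dots,M\}^d$. The rounds cycle through the axes, and the groups are the lines along the current axis. After averaging, the members of each line receive a uniformly random permutation of the chunk indices $1,\dots,M$. These become their new coordinates on that axis.

This is Algorithm 1 of [1] with a random order of peers and one explicit convention: *failed peers also receive an index*, for example from a shared seed. The resulting schedule is oblivious.

**Theorem 3.2 (Matching upper bound).** *Under Assumption 3.1 and for integer $d$, this schedule satisfies*

$$\mathcal E_T\le\omega^T\min\{1,2dpM\}^{\lfloor T/d\rfloor}.$$

*Consequently, both $\rho_{\rm opt}$ and the rate of this schedule lie in $\big[e^{-90\delta}\rho_\star,\ (2d)^{1/d}\rho_\star\big]$.*

The proof is in Appendix B. The ratio of the two endpoints depends only on $d$, is bounded, and tends to $1$ as $d\to\infty$.

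### 3.3 Consequences

Both corollaries are proved in Appendix C.

**Corollary 3.3 (When structure helps).** *Under Assumptions 3.1 and 3.2, fix $M$ and let $N\to\infty$.*

1. *If $\log(1/p)=o(\log N)$, then $\rho_{\rm opt}=(1+o(1))\,\omega$, and uniformly random groups attain this rate.*
2. *If $p=N^{-a}$ for a fixed $a>0$ and $N$ runs over powers of $M$, then $\rho_{\rm opt}\to M^{-1-a}$.*

Thus, for a fixed group size, beating the rate of random groups by a constant factor requires a failure probability that is polynomially small in $N$.

**Corollary 3.4 (Exact averaging).** *Suppose that a deterministic schedule of $T$ rounds computes the exact average of every input whenever at most $k$ peer–round pairs fail. Then*

$$\sum_{t\le T}\sum_{G\in\mathcal G_t}|G|\log|G|\ge(k+1)N\log N,\qquad\text{and hence}\qquad T\ge(k+1)\log_MN.$$

*Both bounds are attained when $N$ is a power of $M$.*

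For $k=0$ and $M=2$, this recovers the bound of [2].

## 4 Examples

We now illustrate the results and the role of their assumptions.

### 4.1 Two-dimensional grids

The training experiments of [1] use $d=2$. For $N=M^2$, Theorem 3.2 gives

$$\rho_{\rm opt}=\Theta\big(p+\sqrt{p/M}\big),$$

whereas random groups have rate $\Theta(p+1/M)$. Structure therefore improves the order of the rate exactly when $pM\ll1$. We have not optimized the constants in (1), and for small $d$ they determine only the order of the optimal rate.

### 4.2 A grid without reshuffling

The random indices in Theorem 3.2 matter. Suppose that peers keep their coordinates, and take a mean-zero input that depends only on the first one. By (2) and (3) below, its expectation is multiplied by $\gamma_M\ge p$ once every $d$ rounds and is otherwise unchanged. The rate is therefore at least $p^{2/d}$. For fixed $p$, this tends to $1$ as $d\to\infty$, while the rate with reshuffling is at most $\omega$.

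### 4.3 A schedule that observes failures

Assumption 3.2 cannot be dropped. On a fixed full grid, repeat each axis until every line along it has had a round without failures, then move to the next axis. The result is the exact average.

One axis takes more than $t$ rounds with probability at most $N(pM)^t$, independently across axes. For $T\ge d$, a union bound over the ways to split the time gives

$$\mathcal E_T\le (T+1)^dN^d(pM)^{T+1-d}.$$

The rate is thus at most $pM$. For fixed $M$ and $p<M^{-2}$ and large $N$, this is below the rate of every oblivious schedule.

## 5 Conclusion and future work

We have determined the best mean-square rate of oblivious group averaging under independent peer failures when $N$ is a power of $M$, up to a bounded factor that tends to one with the dimension. Moshpit All-Reduce with random indices attains this rate, so a substantially faster protocol must change more than the predetermined choice of groups.

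Our lower bound does not cover non-uniform weights, protocols with auxiliary memory, or failures that abort a whole group. It also does not cover variants of Moshpit All-Reduce in which later groups depend on who failed. These are natural directions for further study.

# Supplementary Material

## A Proof of the Lower Bound

**Notation.** We write $\preceq$ for the positive semidefinite order and $\log^+x=\max\{0,\log x\}$. We set $\ell=\log\frac1{1-p}\ge p$.

For a group $G$ and $A\subseteq G$, let $\Pi_A$ be the orthogonal projection on $\mathbb R^G$ that averages the coordinates in $A$ and fixes the others, with $\Pi_\varnothing=I$. If $F\subseteq G$ is the set of failed peers, the group applies $W_G=\Pi_{G\setminus F}$. For $i\in G$, put $u_i=e_i-\mathbf 1_G/|G|$.

By conditioning on the schedule, we may assume that it is deterministic. For a round with matrix $W$, define $\Phi(X)=\mathbb E[WXW]$. Let $X_0=I-J$ and $X_t=\Phi_t(X_{t-1})$. Then

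$$\operatorname{tr}X_T=(N-1)\mathcal E_T .$$

The event that all peers fail in all rounds gives $X_t\succeq p^{Nt}(I-J)$.

### A.1 Basic facts

Let $|G|=m\ge2$. Since $\operatorname{tr}W_G=|F|+\mathbb 1\{F\ne G\}$, symmetry gives

$$\mathbb E(W_G)_{ii}=\omega_m:=p+\frac{1-p^m}{m},\qquad \overline W_G:=\mathbb EW_G=\gamma_mI+(1-\gamma_m)\Pi_G,\qquad \gamma_m:=\frac{mp-p^m}{m-1}. \tag{2}$$

The sequence $\omega_m$ is non-increasing, $\omega_M=\omega$, and $m\omega_m=1+(m-1)\gamma_m$. Moreover,

$$p\le\gamma_m\le2p,\qquad 0\le\log(m\omega_m)\le m\ell,\qquad 1-\gamma_m\ge e^{-2\ell}. \tag{3}$$

The first two claims follow directly from (2). For the third, let $a=m-|F|$ and note that

$$(m-1)(1-\gamma_m)=\mathbb E\max\{a-1,0\}\ge\mathbb E\frac{a(a-1)}m=(m-1)(1-p)^2.$$

### A.2 The noise created by failures

Fix a round, and let $X$ be the second moment before it. For a peer $i$ in a group $G$ of size $m\ge2$, define

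$$a_i=u_i^\top Xu_i>0,\qquad b_i=a_i+\frac{p}{4m^3}\sum_{j\in G}a_j,\qquad \nu_m=\frac{p(1-p)^{2m}}2 .$$

Within a group,

$$\frac{\max_ib_i}{\min_ib_i}\le1+\frac{4m^3}p\le\frac{5m^3}{p}. \tag{4}$$

**Lemma A.1.** $\displaystyle\Phi(X)\succeq\sum_{G:\,|G|\ge2}\nu_{|G|}\sum_{i\in G}b_iu_iu_i^\top.$

*Proof.* First consider one group and vectors $x,y\in\mathbb R^G$ with zero sum. Put $f(F)=y^\top\Pi_{G\setminus F}\,x$ and $q=\sum_ix_i^2y_i^2$. We have

$$f(\varnothing)=0,\qquad f(\{i\})=\frac m{m-1}x_iy_i .$$

For $m\ge3$, let $q'=\sum_{i<j}f(\{i,j\})^2$. Direct computation gives

$$x_iy_j+x_jy_i=(m-2)f(\{i,j\})-(m-1)(x_iy_i+x_jy_j).$$

The squares of the left-hand side sum over $i<j$ to $\|x\|^2\|y\|^2+\langle x,y\rangle^2-2q$. Therefore

$$\|x\|^2\|y\|^2\le2(m-2)^2q'+\big(4(m-1)^3+2\big)q\le4m^3(q+q').$$

For $m=2$, the outer inequality holds with $q'=0$, because $\|x\|^2\|y\|^2=2q$.

Since $f(\varnothing)=0$, the Cauchy–Schwarz inequality gives $(\mathbb Ef)^2\le\mathbb P(F\neq\varnothing)\,\mathbb Ef^2$. Hence

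$$\operatorname{Var}f\ge(1-p)^m\,\mathbb Ef^2\ge(1-p)^{2m}(pq+p^2q')\ge\nu_m\Big(q+\frac p{4m^3}\|x\|^2\|y\|^2\Big). \tag{5}$$

Now take arbitrary $x,y\in\mathbb R^N$. Different groups are independent, so

$$y^\top\Phi(xx^\top)y=\mathbb E(y^\top Wx)^2\ge\sum_G\operatorname{Var}(y_G^\top W_Gx_G).$$

Centering $x_G$ and $y_G$ does not change these variances. Thus (5) applies with coordinates $u_i^\top x$ and $u_i^\top y$. Writing $X$ as a sum of matrices $xx^\top$ and adding the inequalities proves the lemma. ∎

### A.3 A potential for each scale

Let $\mathcal K$ be the set of symmetric positive semidefinite $N\times N$ matrices $K$ with nonnegative entries and $K\mathbf 1=\mathbf 1$. Every such matrix satisfies $J\preceq K\preceq I$. For $X\succeq0$ and $s\in\mathbb R$, define

$$H(X,s)=\max\Big\{\sum_{i=1}^N\log(NK_{ii})\ :\ K\in\mathcal K,\ K-J\preceq e^sX\Big\}.$$

The feasible set is compact and contains $J$, so the maximum exists. Also let

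$$\varphi(s)=N\log\big(1+(N-1)\min\{1,e^s\}\big).$$

**Lemma A.2.** *For all $s$, we have $H(X_0,s)\ge\varphi(s)$ and $H(X_T,s)\le\varphi(s+\log\mathcal E_T)$.*

*Proof.* For the first bound, take $K=J+\min\{1,e^s\}(I-J)$. For the second, Jensen's inequality bounds the objective by $N\log\operatorname{tr}K$, and every feasible $K$ has $\operatorname{tr}K\le1+(N-1)\min\{1,e^s\mathcal E_T\}$. ∎

### A.4 The effect of one round

Fix $\eta\in(0,1]$. Put $\Lambda(1)=0$ and, for $m\ge2$,

$$\Lambda(m)=\log N\cdot\log\frac1{\omega_m}+\log m\cdot\Big(\log\frac1{\eta^2pm}+41+33m\ell\Big).$$

**Lemma A.3 (Key lemma).** *For a round with partition $\mathcal G$ and incoming second moment $X$, there is an integrable function $L$ such that*

$$H\big(\Phi(X),\,s+2\log(1+\eta)\big)\ge H(X,s)-L(s)\quad\text{for all }s,$$

*and $\int_{\mathbb R}L(s)\,ds\le\sum_{G\in\mathcal G}|G|\,\Lambda(|G|)$.*

*Proof.* Fix $s$ and a maximizer $K$ for $H(X,s)$. We construct a random block-diagonal matrix $V$ that is symmetric and doubly stochastic, and set $K'=\mathbb E[VKV]$. Then $K'\in\mathcal K$. The blocks $V_G$ are independent, and $V_G=1$ on singletons.

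**Step 1: construction.** Consider a group $G$ of size $m\ge2$. Number its members $1,\dots,m$ so that $b_1\le\dots\le b_m$, and write $\gamma=\gamma_m$. Define

$$\kappa=\frac{\eta^2\nu_m}4,\qquad \alpha_i=Nb_ie^s,\qquad\beta_i=\kappa\Big(\frac im\Big)^2b_ie^s,$$

$$s_1=\log\frac m{Nb_1},\qquad s_2=\log\frac1{m\kappa b_m},\qquad g=\log\frac{b_m}{b_1}.$$

Thus $s\ge s_1$ means that all $\alpha_i\ge m$, and $s\le s_2$ means that all $\beta_i\le1/m$. Since $\kappa m\le1$ and $\kappa\le p/8$, we obtain from $N\ge m$ and (4) that

$$s_2-s_1+g=\log\frac N{\kappa m^2}\ge0,\qquad s_2-s_1\ge\log N-5\log m. \tag{6}$$

Draw $\xi$ uniformly from $(0,1)$, and let

$$S=\big\{i:\beta_i>\max\{\xi,1/m\}\big\},\qquad D=\Pi_{G\setminus S}-\Pi_G.$$

The matrix $D$ is an orthogonal projection, because the range of $\Pi_{G\setminus S}$ contains that of $\Pi_G$. We choose $V_G$ as follows.

| Case | Scales | $V_G$ |
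|---|---|---|
| I | $s<s_1$ and $s\le s_2$ | $\overline W_G$ |
| II | $s_1\le s\le s_2$ | $W_G$ |
| III | $s\ge s_1$ and $s>s_2$ | $\overline W_G+(1-\gamma)D=\gamma I+(1-\gamma)\Pi_{G\setminus S}$ |
| IV | $s_2<s<s_1$ | the matrix of Case I or Case III, chosen by a fair coin |

**Step 2: feasibility.** We first show that

$$\mathbb ED\preceq\eta^2e^s\nu_m\sum_{i\in G}b_iu_iu_i^\top. \tag{7}$$

Both sides annihilate constants, so it suffices to test a vector $y\in\mathbb R^G$ with zero sum. The $\beta_i$ are increasing, so $S=\{n+1,\dots,m\}$ for some $n$. If $n\ge1$, then

$$y^\top Dy=\sum_{i\in S}y_i^2+\frac1n\Big(\sum_{i\in S}y_i\Big)^2\le\frac mn\sum_{i\in S}y_i^2 .$$

If $n=0$, then $y^\top Dy=\|y\|^2$. In both cases, $y^\top Dy\le\frac{2m}{n+1}\sum_{i\in S}y_i^2$.

Put $c_i=\kappa b_ie^s$. For $i\in S$, we have $\xi<\beta_{n+1}\le(\frac{n+1}m)^2c_i$. Therefore

$$y^\top Dy\le\sum_{i=1}^m2\sqrt{c_i/\xi}\;\mathbb 1\{\xi<c_i\}\,y_i^2.$$

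The expectation of the right-hand side is at most $4\sum_ic_iy_i^2$, which proves (7).

Now write $V=\widetilde W+B$, where $\widetilde W$ has blocks $W_G$ in Case II, blocks $\overline W_G$ in the other cases, and $1$ on singletons. Since $\widetilde W$ is a conditional expectation of $W$, Jensen's inequality gives $\mathbb E[\widetilde WX\widetilde W]\preceq\Phi(X)$.

Each block of $B$ is $0$ or $(1-\gamma)D$. Hence (7) and Lemma A.1 give $\mathbb EB^2\preceq\eta^2e^s\Phi(X)$. Using Young's inequality, $0\preceq K-J\preceq I$ and $K-J\preceq e^sX$, we get

$$\begin{aligned}K'-J&=\mathbb E[V(K-J)V]\\&\preceq(1+\eta)\,\mathbb E[\widetilde W(K-J)\widetilde W]+(1+\eta^{-1})\,\mathbb EB^2\\&\preceq(1+\eta)^2e^s\,\Phi(X).\end{aligned}$$

So $K'$ is feasible for $H\big(\Phi(X),s+2\log(1+\eta)\big)$.

**Step 3: the loss at one scale.** Let $\Delta_i=\log(K_{ii}/K'_{ii})$, which is zero on singletons. For a group of size $m\ge2$, define

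$$\tau_i=\min\{\log^+\alpha_i,\ \log m,\ \log^+(1/\beta_i)\},$$

$$\zeta_i=3\min\{1,\sqrt{\alpha_i}\}\,\mathbb 1\{\alpha_i<m\}+\mathbb 1\{1/m<\beta_i<1\},$$

$$\mathcal I=[s_1-g,\,s_1)\cup(s_2,\,s_2+g+2\log m].$$

We claim that $\sum_{i\in G}\Delta_i\le L_G(s)$, where

$$L_G(s)=\sum_{i=1}^m(\tau_i+\zeta_i)+4m\ell\,\mathbb 1\{s\in\mathcal I\}+3m\,\mathbb 1\{s_2<s<s_1\}-m\log(m\omega_m)\,\mathbb 1\{s_1\le s\le s_2\}. \tag{8}$$

Write $K_{ij}=\langle z_i,z_j\rangle$, so that $K'_{ii}=\mathbb E\|\sum_jV_{ij}z_j\|^2$. All these inner products are nonnegative. Since $K\succeq J$, every convex combination of the $z_j$ has squared norm at least $1/N$. Let

$$\bar z=\frac1m\sum_{j\in G}z_j,\qquad w_i=\gamma z_i+(1-\gamma)\bar z,\qquad\lambda_i=\frac{\langle z_i,\bar z\rangle}{\|\bar z\|^2}.$$

Feasibility of $K$ gives $\|z_i-\bar z\|^2=u_i^\top(K-J)u_i\le\alpha_i/N$. It follows that

$$\lambda_i>0,\qquad\sum_i\lambda_i=m,\qquad1-\lambda_i\le\min\{1,\sqrt{\alpha_i}\}. \tag{9}$$

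From $\|z_i\|\le\|w_i\|+\|z_i-\bar z\|$, we obtain

$$\log\frac{K_{ii}}{\|w_i\|^2}\le2\log(1+\sqrt{\alpha_i}). \tag{10}$$

Nonnegativity gives $K_{ii}\le m\langle z_i,\bar z\rangle$ and $\|w_i\|\ge(1-\gamma)\|\bar z\|$. Together with (3), this yields

$$\log\frac{K_{ii}}{\|w_i\|^2}\le\log m+4\ell+\log\lambda_i. \tag{11}$$

*Case I.* Here $K'_{ii}=\|w_i\|^2$ and $\tau_i=\min\{\log^+\alpha_i,\log m\}$. If $\alpha_i<m$, then (10) gives $\Delta_i\le\tau_i+2\min\{1,\sqrt{\alpha_i}\}$. If $\alpha_i\ge m$, then $s\ge s_1-g$, so $s\in\mathcal I$, and (11) gives $\Delta_i\le\tau_i+4\ell+\lambda_i-1$. The claim follows because, by (9),

$$\sum_{\alpha_i\ge m}(\lambda_i-1)=\sum_{\alpha_i<m}(1-\lambda_i)\le\sum_{\alpha_i<m}\min\{1,\sqrt{\alpha_i}\}.$$

*Case II.* By nonnegativity, $K'_{ii}\ge\sum_{j\in G}\mathbb E[(W_G)_{ij}^2]\,K_{jj}$. As $W_G$ is an orthogonal projection, the symmetric matrix with entries $\mathbb E[(W_G)_{ij}^2]$ has row sums $\mathbb E(W_G)_{ii}=\omega_m$. Concavity of the logarithm then gives

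$$\sum_i\Delta_i\le m\log\frac1{\omega_m}=m\log m-m\log(m\omega_m).$$

This proves the claim, since all $\tau_i=\log m$.

*Case III.* Here $\tau_i=\min\{\log m,\log^+(1/\beta_i)\}$. If $\beta_i>1/m$, then $i\in S$ with probability $\min\{1,\beta_i\}$, and on this event row $i$ of $V$ is $e_i^\top$. Thus $\Delta_i\le\log^+(1/\beta_i)=\tau_i$.

It remains to consider $Z=\{i:\beta_i\le1/m\}$. Suppose that $n=|Z|\ge1$. Then $\beta_1\le1/m$, which means that $s\le s_2+g+2\log m$, so $s\in\mathcal I$. Let $r$ be the number of peers with $1/m<\beta_i<1$. We always have $Z\subseteq G\setminus S$ and $|G\setminus S|\le n+r$. Hence, for $i\in Z$,

$$K'_{ii}\ge\frac{(1-\gamma)^2}{(n+r)^2}\sum_{j\in Z}K_{jj}.$$

The inequality of arithmetic and geometric means gives

$$\sum_{i\in Z}\Delta_i\le n\Big(4\ell+\log(n+r)+\log\big(1+\tfrac rn\big)\Big)\le n(4\ell+\log m)+r.$$

Since $\tau_i=\log m$ on $Z$ and $r=\sum_i\zeta_i$, the claim follows.

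*Case IV.* By (6), $s\in\mathcal I$. The two outcomes of the coin give $K'_{ii}\ge\frac12\|w_i\|^2$ and, if $\beta_i>1/m$, also $K'_{ii}\ge\frac12\min\{1,\beta_i\}K_{ii}$.

If $\tau_i=\log^+\alpha_i$, we apply (10). If $\tau_i=\log m$, we apply (11) and $\log\lambda_i\le\lambda_i/e$. Otherwise $\tau_i=\log^+(1/\beta_i)$ with $\beta_i>1/m$, and we use the second bound on $K'_{ii}$. In all three situations,

$$\Delta_i\le\tau_i+\log8+4\ell+\lambda_i/e.$$

Summing over $i$ proves the claim, because $\sum_i\lambda_i=m$ and $\log8+1/e<3$.

Steps 2 and 3 establish the first assertion of the lemma with $L=\sum_{|G|\ge2}L_G$. This function does not depend on the choice of $K$.

**Step 4: integration over scales.** We bound the terms of (8) one at a time.

As a function of $s$, each $\tau_i$ is a trapezoid with slopes $\pm1$, height $\log m$ and base

$$\log\frac{\alpha_i}{\beta_i}=\log\frac N\kappa+2\log\frac mi\ge2\log m.$$

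Since $\frac1m\sum_i\log\frac mi\le1$, we get

$$\frac1m\sum_i\int\tau_i\,ds\le\log m\cdot\Big(\log N+\log\frac1{\kappa m}+2\Big).$$

Direct integration gives $\int\zeta_i\,ds=6+4\log m$.

By (4), $|\mathcal I|\le2\log5+8\log m+2\log\frac1p$. Also, $\ell\log\frac1p\le\frac p{1-p}\cdot\frac{1-p}p=1$. Thus $4\ell|\mathcal I|\le51\ell\log m+8$.

By (6), the interval $(s_2,s_1)$ has length at most $4\log m$. Its contribution per peer is at most $12\log m$.

By (3) and (6), the last term of (8) contributes at most $-\log N\cdot\log(m\omega_m)+5m\ell\log m$ per peer.

Adding these estimates, we obtain

$$\frac1m\int L_G\,ds\le\log N\cdot\log\frac1{\omega_m}+\log m\cdot\Big(\log\frac1{\kappa m}+18+51\ell+5m\ell\Big)+14.$$

Finally, $\log\frac1{\kappa m}=\log\frac1{\eta^2pm}+\log8+2m\ell$. For $m\ge2$, we also have $14\le20.2\log m$ and $51\ell\le26m\ell$. The right-hand side is therefore at most $\Lambda(m)$. ∎

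### A.5 Proof of Theorem 3.1

Lemmas A.2 and A.3 combine into a bound for arbitrary group sizes.

**Theorem A.4.** *Under Assumption 3.1, for every deterministic schedule and every $\eta\in(0,1]$,*

$$\log\frac1{\mathcal E_T}\le2\eta T+\frac1{N\log N}\sum_{t=1}^T\sum_{G\in\mathcal G_t}|G|\,\Lambda(|G|). \tag{12}$$

*Proof.* Let $c=2\log(1+\eta)\le2\eta$, and let $L_t$ be the function from Lemma A.3 for round $t$. Iterating that lemma and applying Lemma A.2 gives, for all $s$,

$$\varphi(s)-\varphi(s+cT+\log\mathcal E_T)\le\sum_{t=1}^TL_t\big(s+(t-1)c\big).$$

The function $\varphi$ is absolutely continuous and non-decreasing, with limits $0$ and $N\log N$. By Fubini's theorem, $\int(\varphi(s)-\varphi(s-a))\,ds=aN\log N$ for every real $a$. Integrating over $s$ proves (12). ∎

*Proof of Theorem 3.1.* **The first inequality.** If peer $i$ fails in all $T$ rounds, row $i$ of $W_T\cdots W_1-J$ has squared norm $1-1/N$. Summing over $i$ gives $\mathcal E_T\ge p^T$.

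Next, let $2\le m\le M$. By (3),

$$\log\frac Mm\le\log(M\omega_m)\le\log\frac{\omega_m}{\omega}+M\ell.$$

Since $\omega_m\ge\omega$ and $\log m\le\log N$, it follows that

$$\Lambda(m)\le\log N\cdot\log\frac1\omega+\log m\cdot\Big(\log\frac1{\eta^2pM}+41+34M\ell\Big).$$

This also holds for $m=1$. The bracket is positive because $\log(pM)\le M\ell$, so we may replace $\log m$ by $\log M$. Taking $\eta=1/d$ in (12) gives

$$\frac1T\log\frac1{\mathcal E_T}\le\log\frac1\omega+\frac1d\Big(\log\frac{d^2}{pM}+43+34M\ell\Big),$$

as required.

**The second inequality.** Suppose first that $M\ell\le d\delta$. We have $43+2\log d\le54\sqrt{d\log(2d)}=54d\delta$. Hence the second term of the maximum in (1) is at least $e^{-88\delta}\rho_\star$.

Now suppose that $M\ell>d\delta$. We show that $\frac\omega p-1=\frac{1-p^M}{pM}\le3\delta$.

- If $p\le\frac12$, then $\ell\le2p$. Thus $\frac1{pM}\le\frac2{d\delta}=\frac{2\delta}{\log(2d)}\le3\delta$.
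- If $p>\frac12$, then $\frac{1-p^M}{pM}\le2\min\{1-p,\frac1M\}$. When $\ell\ge\log(2d)$, we have $1-p\le\frac1{2d}\le\delta$. Otherwise, $\frac1M<\frac{\ell}{d\delta}\le\delta$.

Therefore $p\ge e^{-3\delta}\omega\ge e^{-3\delta}\rho_\star$, which completes the proof. ∎

## B Proof of Theorem 3.2

We index values by grid cells instead of peers. This only permutes the rows of $W_T\cdots W_1$, so it does not change $\mathcal E_T$. A round then applies $R=\bigoplus_G\sigma_GW_G$, where $G$ ranges over the lines along the current axis $k$, and the $\sigma_G$ are independent uniform permutation matrices. Different rounds are independent.

**The second moment.** Let $\Pi=\bigoplus_G\Pi_G$ and $Q=I-\Pi$, with blocks $Q_G$. We have $R=\Pi+RQ$. The blocks of $RQ$ are independent, and they have mean zero because $\mathbb E\sigma_G=\Pi_G$. Averaging over the permutations and using (2), we obtain

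$$\mathbb E[RXR^\top]=\Pi X\Pi+\bigoplus_G\frac{\gamma_M\operatorname{tr}(Q_GX_{GG})}{M-1}\,Q_G. \tag{13}$$

For $U\subseteq\{1,\dots,d\}$, let $P_U$ be the tensor product of the centering projections on the axes in $U$ and the averaging projections on the other axes. Then $\operatorname{tr}P_U=(M-1)^{|U|}$. Put $\widehat P_U=P_U/\operatorname{tr}P_U$.

The diagonal blocks of $P_U$ are the same on all lines. Thus (13) fixes $\widehat P_U$ if $k\notin U$. If $k\in U$, it maps $\widehat P_U$ to

$$\gamma_M\frac Q{\operatorname{tr}Q}=\gamma_M\sum_{U'\ni k}\frac{(M-1)^{|U'|-1}}{M^{d-1}}\,\widehat P_{U'}.$$

**An equivalent Markov chain.** Since $I-J=\sum_{U\ne\varnothing}P_U$, the error $\mathcal E_T$ equals the probability that the following chain survives $T$ rounds.

- Initially, $U$ contains each axis independently with probability $1-1/M$, conditioned on $U\ne\varnothing$.
- A round is a *hit* if its axis belongs to $U$. Other rounds change nothing.
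- At a hit, the chain dies with probability $1-\gamma_M$. Otherwise $U$ is redrawn: it contains the current axis, and each other axis independently with probability $1-1/M$.

Condition on survival so far and on which earlier rounds were hits. If the last hit was fewer than $d$ rounds ago, the current axis has not been examined since the redraw, so a hit has probability $1-1/M$. If it was exactly $d$ rounds ago, a hit is certain. Before the first hit, the conditioning on $U\neq\varnothing$ can only raise the probability above $1-1/M$.

Each round is therefore survived with conditional probability at most

$$1-(1-\gamma_M)(1-1/M)=\omega.$$

The conditional probability that a given round is a hit and is survived is at most $\gamma_M$.

Any $d$ consecutive survived rounds contain a hit. A union bound over its position shows that a block of $d$ rounds is survived with conditional probability at most

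$$\min\{\omega^d,\ d\gamma_M\omega^{d-1}\}\le\omega^d\min\{1,2dpM\},$$

where we used $\gamma_M\le2p$ and $\omega\ge1/M$. Multiplying over the blocks and the remaining rounds proves the bound on $\mathcal E_T$. The statement about rates follows from this bound and Theorem 3.1. ∎

## C Proofs of the Corollaries

*Proof of Corollary 3.3.* Since $M$ is fixed, $d\to\infty$ and $\delta\to0$.

In part 1, we have $\min\{1,pM\}^{1/d}\to1$, so Theorem 3.1 gives $\rho_{\rm opt}\ge(1-o(1))\omega$. For the upper bound, we use the standard calculation for random groups (cf. [1, 10]). In each round, independently draw a uniform partition into $\lfloor N/M\rfloor$ groups of size $M$ and at most one smaller group. By symmetry and (2),

$$\mathbb EW^2=\mathbb EW=J+\rho(I-J),\qquad\rho=\frac{\mathbb E\operatorname{tr}W-1}{N-1}\le\frac{N\omega}{N-1}.$$

Hence $\mathcal E_T=\rho^T$, which proves part 1.

In part 2, we have $\omega\to1/M$ and $(pM)^{1/d}=M^{-a+1/d}$. The claim follows from Theorem 3.2. ∎

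*Proof of Corollary 3.4.* Run the given schedule under Assumption 3.1. The normalized squared error is always at most $1$, and it vanishes unless at least $k+1$ failures occur. Hence $\mathcal E_T\le(NTp)^{k+1}$.

Apply (12) with $\eta=1$, divide by $\log(1/p)$, and let $p\to0$. Since $\Lambda(m)/\log(1/p)\to\log m$, we obtain

$$k+1\le\frac1{N\log N}\sum_{t\le T}\sum_{G\in\mathcal G_t}|G|\log|G|\le\frac{T\log M}{\log N}.$$

For tightness, take a fixed grid with $N=M^d$ and use each axis for $k+1$ consecutive rounds. All these rounds preserve the sum on each line. At least one of them has no failures and makes every line constant, and the later ones keep it constant. Each axis is thus averaged exactly, so the final value is the global average. ∎
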